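\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{\bf Resonant multipliers and exponential convergence of sum-of-squares region-of-attraction estimates at hyperbolic boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a region of attraction by sum-of-squares programming is nonconvex because the Lyapunov function is multiplied by an unknown multiplier. We study what can be gained by optimizing this multiplier. Suppose that the origin is exponentially stable and that the largest inscribed ellipsoid of a given shape touches the boundary nondegenerately, on stable manifolds of hyperbolic saddles or cycles which locally bound the region on one side. Then the optimal value of the nonconvex problem, with its level left free, converges exponentially in the degree $d$. The same holds for a quasiconvex problem on a large ball, whose fixed multiplier averages to the unstable exponent on each of these saddles and cycles. A nonresonant fixed multiplier gives at best an algebraic rate, as long as the certificates are polynomially conditioned. For planar regions bounded by a hyperbolic cycle no such proviso is needed: a quadratically positive multiplier gives exponential convergence exactly if its mean is an odd multiple of the Floquet exponent, and otherwise the error is of order $d^{-2}$ up to logarithms.
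\end{abstract}

\section{Introduction}
A sublevel set on which a Lyapunov function decays is an inner estimate of the region of attraction. For polynomial dynamics, sum-of-squares programming \cite{parrilo} turns the search for a large estimate into a finite optimization problem. As decay is required on the sublevel set only, the constraints contain the product of the Lyapunov function and a multiplier, and the problem is nonconvex.

The literature has responded in two ways. The first is to optimize both factors by a local method. Coordinate descent is customary \cite{tan,chakraborty}. Cunis and Legat \cite{cunis} solve a sequence of linearized problems and prove local convergence at fixed degree; quadratic subproblems are used in \cite{olucak}. Both papers leave global convergence open. The second way is to fix the multiplier beforehand, which gives an inequality version of Zubov's equation \cite{zubov}. Jones and Peet \cite{jones} proved that such estimates converge in volume as the degree grows, and the discount factors in \cite{korda} play a similar role. Since a fixed multiplier already succeeds in the limit, it is natural to ask what the nonconvex problem has to offer, and which multiplier an algorithm ought to find.

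In this paper, we answer both questions under a hyperbolicity assumption. The error is the gap between the certified ellipsoid and the largest ellipsoid of the same shape in the true region of attraction. We assume that the latter touches the boundary nondegenerately, at points attracted by hyperbolic equilibria or periodic orbits whose stable manifolds locally bound the region on one side (compare \cite{chiang}). The level of the Lyapunov function is a decision variable. Fixed multipliers are positive of second order at the origin and are used on a sufficiently large ball. Our results are the following.
\begin{itemize}
\item The error of the nonconvex problem at degree $d$ is $O(e^{-cd})$. The same rate is attained by any fixed multiplier whose mean over each of those equilibria and orbits equals its unstable exponent. Every fixed multiplier attains $O(d^{-2}\log^2 d)$ (Theorem~\ref{thm:upper}).
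\item If one of these means avoids a countable set of resonances, certificates with polynomially bounded condition number converge at best algebraically (Theorem~\ref{thm:lower}).
\item If the region is planar and bounded by a hyperbolic cycle, then all certificates have an error of at least $cd^{-2}$, unless the mean of the fixed multiplier is an odd multiple of the Floquet exponent (Theorem~\ref{thm:planar}).
\end{itemize}
For the time-reversed Van der Pol oscillator and almost every shape, optimizing the multiplier thus lowers the degree needed for accuracy $\eps$ from at least $c\eps^{-1/2}$ to $O(\log(1/\eps))$. If only equilibria are involved, a multiplier with the exponential rate can be read off from their Jacobians. Bisection over convex problems then comes within $\eps$ of the global optimum at degree $O(\log(1/\eps))$, without an initial guess.

We are not aware of an earlier published rate for either problem. The bounds of \cite{schlosser} for related convex hierarchies are at best algebraic, and those of \cite{peet,zhao} concern converse Lyapunov theorems on a given set. Several of our tools have precedents. Stable manifolds are described as zero sets of Koopman eigenfunctions in \cite{umathe}; we use a weighted, one-sided version that needs no nonresonance condition on the dynamics. Bach and Rudi \cite{bach} obtained exponential rates for minimizing trigonometric polynomials by approximating smooth sums of squares. Lemma~\ref{lem:positive} follows the kernel method of \cite{fang,laurent}, and Lemma~\ref{lem:approx} is in the spirit of \cite{saff}. The use of univariate polynomial inequalities for degree lower bounds goes back to Stengle \cite{stengle}.

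Section~\ref{sec:prelim} provides a local-to-global principle for sums of squares, and Section~\ref{sec:problem} states the two optimization problems and our assumptions. Certificates are constructed in Section~\ref{sec:construction}. The rates are proven in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}.

\paragraph*{Notation}
$\Sigma[x]$ is the cone of sums of squares in $\R[x]$. For $f\in\R[x]$, the cone $\cM(f)=\Sigma[x]+f\,\Sigma[x]$ is closed under sums and products. A membership in such a cone has degree $d$ if there is a representation whose summands have degree at most $d$. Gradients $\partial_x u$ are row vectors. The positive constants $c$ and $C$ may change from line to line; they depend on the fixed data but not on $d$, $N$, or $\eps$.

\section{Preliminaries}\label{sec:prelim}
We use four classical facts on polynomials of degree $N$ \cite{borwein,zygmund}.
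\begin{itemize}
\item (Markov) On a fixed cube or ball, differentiation increases the maximum norm by a factor of at most $CN^2$.
\item (Chebyshev) A univariate polynomial bounded by one on $[-1,1]$ is bounded by the Chebyshev polynomial $|T_N|$ outside. Hence a polynomial bounded by one on a fixed cube is $e^{O(N)}$ on any other.
\item (Luk\'acs) A univariate polynomial that is nonnegative on an interval, a half-line, or the line is a sum of squares weighted by products of the linear functions defining that set, without increase of degree.
\item (Jackson) A smooth function on a cube can be approximated, together with its gradient, with an error that is $O(N^{-k})$ for every $k$.
\end{itemize}

\subsection{Positivity on a cube}
Let $R>0$, $X=[-R,R]^n$, and $g=R^2-\|x\|^2$. Denote by $\cT$ the cone of finite sums $\sum_j g_ja_j^2$, where $a_j\in\R[x]$ and each $g_j$ is a possibly empty product of distinct factors $1\pm x_i/R$. We write $\cT_d$ for its members of degree $d$, so that $\cT_d\cT_{d'}\subset\cT_{d+d'}$. The identity
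\[
1\pm x_i/R=\tfrac12(1\pm x_i/R)^2+\tfrac1{2R^2}\Big(g+\sum_{j\ne i}x_j^2\Big)
\]
shows that $\cT\subset\cM(g)$, with an increase of degree by at most $2n$.

\begin{lemma}\label{lem:positive}
There is $C=C(n,R)$ such that the following holds for all $f\in\R[x]$ of degree at most $N\ge1$.
\begin{enumerate}
\item[(a)] If $f>0$ on $X$ and $\max_Xf\le\kappa\min_Xf$, then $f\in\cT_{C\kappa N}$.
\item[(b)] If $|f|\le\eta$ on $X$, then $f+2\eta\in\cT_{CN}$. If also $f(0)=0$ and $\partial_xf(0)=0$, then $f+CN^4\eta\|x\|^2\in\cT_{CN}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), rescale to $R=1$. Let $L_i$ be the operator that multiplies $T_{j_1}(x_1)\cdots T_{j_n}(x_n)$ by $j_i$. Under $x_i=\cos\theta$, it takes the derivative of the conjugate trigonometric polynomial. By Szeg\H{o}'s inequality \cite[Ch.~X]{zygmund}, its norm on polynomials of degree $N$ is at most $N$ with respect to $\|\cdot\|_\infty$ on $X$. For $M=\lceil4n\kappa N\rceil$, the Neumann series shows that $\tilde f=\prod_i(I-L_i/M)^{-1}f$ satisfies
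\[
\|\tilde f-f\|_\infty\le\big((1-N/M)^{-n}-1\big)\|f\|_\infty\le\|f\|_\infty/(2\kappa),
\]
so $\tilde f\ge0$ on $X$. Moreover, $f(x)$ is the integral of $\tilde f(y)\prod_ik(x_i,y_i)$ against the product Chebyshev measure, where
\[
k(t,y)=1+2\sum_{j=1}^{M-1}(1-j/M)T_j(t)T_j(y)
\]
is the mean of two Fej\'er kernels and hence nonnegative on $[-1,1]^2$. Gaussian quadrature turns the integral into a finite sum with positive weights, and Luk\'acs' theorem gives $f\in\cT_{nM}$.

The first claim of (b) is (a) with $\kappa=3$. For the second, Taylor's formula and Markov's inequality give $f=\sum_{i,j}x_ix_jf_{ij}$ with $|f_{ij}|\le\eta'=CN^4\eta$ on $X$. Now sum the identities
\[
4x_ix_jf_{ij}+4\eta'(x_i^2+x_j^2)=(x_i+x_j)^2(2\eta'+f_{ij})+(x_i-x_j)^2(2\eta'-f_{ij}).\qedhere
\]
\end{proof}

\subsection{Patching \& Approximation}
\begin{definition}
A sequence of polynomials $f_N$ is \emph{tame} if $\deg f_N=O(N)$. A sequence of functions is \emph{negligible} on a set if it is uniformly $O(e^{-cN})$ there for some $c>0$. It converges \emph{rapidly} if its error is uniformly $O(N^{-k})$ for every $k$.
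\end{definition}

\begin{lemma}\label{lem:partition}
Let finitely many nonempty, relatively open sets $V_j$ cover $X$, and let $f_{j,N}$ be tame and uniformly bounded on $V_j$. There are $\chi_{j,N}\in\cT_{O(N)}$ with $\sum_j\chi_{j,N}=1$ such that $\chi_{j,N}$ and $\chi_{j,N}f_{j,N}$ are negligible on $X\setminus V_j$.
\end{lemma}
\begin{proof}
Take $r>0$ such that the $r$-neighbourhood in $X$ of any point, in the maximum norm, lies in some $V_j$. The tensor Bernstein basis polynomials of order $M$ on $X$ belong to $\cT_{nM}$ and sum to one. Assign each of them to a set $V_j$ containing the $r$-neighbourhood of its node, and let $\chi_{j,N}$ be the sum of those assigned to $V_j$. Hoeffding's bound for binomial tails gives $\chi_{j,N}\le2n\exp(-Mr^2/(2R^2))$ on $X\setminus V_j$. Since $f_{j,N}=e^{O(N)}$ on $X$, it suffices to let $M$ be a large multiple of $N$.
\end{proof}

\begin{lemma}\label{lem:approx}
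Let $L,L_1,\dots,L_m$ be compact subsets of the interior of $X$, with $L_1,\dots,L_m$ disjoint.
\begin{enumerate}
\item[(a)] If $f$ is analytic near $L$, there is a tame sequence $f_N$ such that $f_N-f$ is negligible near $L$.
\item[(b)] If $f$ is smooth on $X$ and tame sequences $f_{j,N}$ converge rapidly to $f$ near $L_j$, there is a tame sequence $f_N$ converging rapidly to $f$ on $X$ such that $f_N-f_{j,N}$ is negligible near $L_j$ for all $j$.
\end{enumerate}
The conclusions also hold for the gradients.
\end{lemma}
\begin{proof}
For (a), cover a compact neighbourhood $L'$ of $L$ by finitely many balls $V_j$ on which Taylor polynomials $f_{j,N}$ of $f$ converge geometrically, and add $V_0=X\setminus L'$ with $f_{0,N}=0$. For (b), take disjoint neighbourhoods $V_j$ of $L_j$ on which the convergence is rapid, and compact neighbourhoods $L_j'\subset V_j$ of $L_j$. Add $V_0=X\setminus\bigcup_jL_j'$ with Jackson approximations $f_{0,N}$. In both cases, $f_N=\sum_j\chi_{j,N}f_{j,N}$ has the stated properties by Lemma~\ref{lem:partition}. For the gradients, apply Markov's inequality to the polynomials $f_N-f_{j,N}$ on small cubes, and in (b) also to $f_N-f_{0,N}$ on $X$.
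\end{proof}

Exponentially accurate sum-of-squares representations can therefore be checked locally.

\begin{proposition}\label{prop:local}
Let $f_N$ be tame and uniformly bounded on $X$. Suppose that every point of $X$ has a neighbourhood in $X$ on which either
\begin{enumerate}
\item[(i)] $f_N$ is bounded below by a positive constant for large $N$, or
\item[(ii)] $f_N-\sigma_N$ is negligible for some $\sigma_N\in\cT_{O(N)}$.
\end{enumerate}
Then $f_N+e^{-cN}\in\cT_{O(N)}$ for some $c>0$ and all large $N$. If $f_N(0)=0$ and $\partial_xf_N(0)=0$, the same is true of $f_N+e^{-cN}\|x\|^2$.
\end{proposition}
\begin{proof}
Suppose (i) holds on an open neighbourhood $V$ of a point, and let $V'\subset V$ be a small closed neighbourhood. Apply Lemma~\ref{lem:partition} to $V_1=V$ and $V_2=X\setminus V'$. Then $\sigma_N=\chi_{1,N}f_N+\chi_{2,N}$ lies between positive constants on $X$, so $\sigma_N\in\cT_{O(N)}$ by Lemma~\ref{lem:positive}, and $f_N-\sigma_N$ is negligible on $V'$. Thus (ii) holds near every point.

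Choose a finite cover by sets $V_j$ with sequences $\sigma_{j,N}$ as in (ii), and apply Lemma~\ref{lem:partition} to $f_N-\sigma_{j,N}$. It follows that $f_N-\sum_j\chi_{j,N}\sigma_{j,N}$ is negligible on $X$, and Lemma~\ref{lem:positive}(b) gives the first claim.

For the second, write $f_N+e^{-cN}=\sum_jg_ja_j^2$. Evaluation at the origin gives $\sum_ja_j(0)^2=e^{-cN}$. By the Cauchy--Schwarz inequality, $f_N-\sum_jg_j(a_j-a_j(0))^2$ is $O(e^{-cN/2})$ on $X$. This polynomial vanishes at the origin together with its gradient, so Lemma~\ref{lem:positive}(b) applies again and proves the claim with a smaller $c$.
\end{proof}

By Taylor approximation, (ii) holds wherever $f_N$ differs negligibly from a sum of squares of analytic functions. An analytic function is such a sum near a zero $x_0$ at which its gradient vanishes and its Hessian is positive definite. Indeed, it equals $\|P(x)^{1/2}(x-x_0)\|^2$ with $P$ analytic and positive definite.

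\section{Region-of-attraction Estimation}\label{sec:problem}
Let $\dot x=\phi(x)$ be a polynomial system on $\R^n$ with flow $\varphi_t$ and $\phi(0)=0$. We write $\dot u=\partial_xu\,\phi$ and denote the region of attraction of the origin by $\cR$.

\begin{assumption}\label{ass:stable}
The matrix $\partial_x\phi(0)$ is Hurwitz and $\cR\ne\R^n$.
\end{assumption}

Given a positive definite quadratic form $p$, the quantity to be computed is
\[
b^\star=\min\{p(x)\mid x\notin\cR\}.
\]
We put $K=\{p\le b^\star\}$ and call $\cC=K\setminus\cR$ the set of \emph{contact points}.

\subsection{Free and fixed multipliers}
Fix $\varrho=\varrho_0\|x\|^2$ with $\varrho_0>0$. The nonconvex problem of \cite{cunis} is to maximize $b$ subject to
\begin{equation}\label{eq:nonconvex}
s_2(v-\iota)-\dot v-\varrho\in\Sigma[x],\qquad s_1(p-b)-v+\iota\in\Sigma[x],\qquad v-\varrho\in\Sigma[x]
\end{equation}
with $v\in\R[x]$ and $s_1,s_2\in\Sigma[x]$. We treat the level $\iota>0$ as a variable. This is equivalent to fixing $\iota=1$ and allowing $\varrho_0$ to be arbitrarily small. If both were fixed, $\int_0^\infty\varrho\,dt$ would be uniformly bounded along the certified trajectories and the estimates could not approach the boundaries considered here. Let $b_d$ be the supremum of $b$ when all terms have degree at most $d$.

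With $u=\iota-v$, the first constraint reads $\dot u-s_2u-\varrho\in\Sigma[x]$. If the multiplier $s_2$ is replaced by a given $s\in\Sigma[x]$, it is usual to work on a ball $B=\{g\ge0\}$ and to add a boundary condition, as in \cite{jones}. This leads to the constraints
\begin{equation}\label{eq:convex}
\dot u-su-\varrho\in\cM(g),\qquad u\in\cM(b-p),\qquad -u-1\in\Sigma[x]+g\,\R[x].
\end{equation}
For each $b$ they form a semidefinite program, and feasibility is preserved when $b$ decreases. The supremum $b_d(s)$ at degree $d$ can thus be found by bisection.

In either problem, $\{u\ge0\}$ (intersected with $B$ in the second) is compact and invariant, and $\dot u\ge\varrho$ on it. Hence it lies in $\cR$. Every feasible point with $b>0$ therefore has $b<b^\star$ and satisfies, with $s=s_2$ in the case of \eqref{eq:nonconvex},
\begin{equation}\label{eq:pointwise}
\dot u\ge su\ \text{ on }B,\qquad u<0\ \text{ on }B\setminus\cR,\qquad u\ge0\ \text{ on }\{p\le b\}.
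\end{equation}
Our lower bounds use only \eqref{eq:pointwise}, so they apply to any method of certifying nonnegativity. We say that $(u,b)$ has \emph{condition number at most $M\ge1$} if some positive multiple of $u$ is at least $b-p$ on $\{p\le b\}$ and at most $M$ in modulus on $B$.

\subsection{Critical elements}
For a periodic orbit $\gamma$ let $\tau$ be its period, and for an equilibrium $\gamma$ let $\tau=1$. The \emph{eigenvalues of $\gamma$} are those of $\partial_x\varphi_\tau(e)$, where $e\in\gamma$.

\begin{assumption}\label{ass:hyperbolic}
Every contact point is attracted by a hyperbolic equilibrium or periodic orbit $\gamma$ with exactly one eigenvalue $\mu$ outside the unit circle. In a neighbourhood of $\gamma$, the boundary $\partial\cR$ is the local stable manifold of $\gamma$, and $\cR$ lies on exactly one side of it.
\end{assumption}

We call these $\gamma$ the \emph{critical elements}. As the flow preserves the two sides, $\mu>1$. By Lemma~\ref{lem:distance} below, $\partial\cR$ is an analytic hypersurface near $\cC$.

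\begin{assumption}\label{ass:contact}
The restriction of $p$ to $\partial\cR$ has a positive definite Hessian at every contact point.
\end{assumption}

Thus there are finitely many contact points and critical elements. Nothing is assumed about the remainder of $\partial\cR$, and $\cR$ may be unbounded. Since $x\mapsto xx^\top$ is an immersion away from the origin, Sard's theorem shows that almost every $p$ is a Morse function on a given hypersurface in $\R^n\setminus\{0\}$. Assumption~\ref{ass:contact} is generic in this sense.

Assumptions~\ref{ass:stable}--\ref{ass:contact} stand from here on. We always take $R$ so large that the interior of $B$ contains $K$, the critical elements, and the forward trajectories of the contact points.

\begin{definition}
The \emph{index} of a function $s$ at a critical element $\gamma\ni e$ is
\[
a_\gamma(s)=\frac1{\log\mu}\int_0^\tau s(\varphi_t(e))\,dt.
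\]
A polynomial $s$ is \emph{admissible} if $s(0)=0$ and $s-c_0\|x\|^2\in\Sigma[x]$ for some $c_0>0$. It is \emph{matched} if it is admissible and $a_\gamma(s)=1$ for every critical element. It is \emph{resonant} at $\gamma$ if $\mu^{a_\gamma(s)}$ is a product of eigenvalues of $\gamma$, with repetitions allowed.
\end{definition}

At an equilibrium $e$ whose Jacobian has the unstable eigenvalue $\lambda$, the index is $s(e)/\lambda$. Matched multipliers always exist. Take polynomials $\pi_i$ close to one on the $i$-th critical element and close to zero on the others, and put
\begin{equation}\label{eq:matched}
s=\|x\|^2\Big(c_0+\sum_it_i\pi_i^2\Big).
\end{equation}
The conditions $a_\gamma(s)=1$ form a linear system for the $t_i$ whose matrix is close to a positive diagonal one, so the solution is positive for small $c_0$.

\section{Construction of Certificates}\label{sec:construction}
We first construct a smooth function that certifies $b^\star$ itself, and then approximate it. The role of a matched multiplier is that this function can cross the boundary analytically and with nonzero slope.

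\begin{lemma}\label{lem:distance}
The union $\cH$ of the stable manifolds of the critical elements is an analytic hypersurface that is open in $\partial\cR$. Near $\cH$, the signed distance $\ell$ to $\partial\cR$, taken positive in $\cR$, is analytic. It satisfies $\dot\ell=\Lambda\ell$, where $\Lambda$ is analytic and $a_\gamma(\Lambda)=1$ for all critical elements.
\end{lemma}
\begin{proof}
Local stable manifolds of hyperbolic fixed points of analytic maps are analytic \cite{cabre}; this applies to the time-one map or the return map of $\gamma$. Each point of $\cH$ is carried by some $\varphi_t$ into the neighbourhood of Assumption~\ref{ass:hyperbolic}, and $\varphi_t$ is a local analytic diffeomorphism preserving $\cR$ and its complement. This proves the first claim and shows that $\cR$ lies on one side of $\cH$. By the inverse function theorem, $\ell$ and the nearest-point projection onto $\cH$ are analytic near $\cH$.

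As $\cH$ is invariant, $\dot\ell$ vanishes on it and is divisible by $\ell$. Integrating $\dot\ell=\Lambda\ell$ and differentiating at $e\in\gamma$ gives
\[
\partial_x\ell(e)\,\partial_x\varphi_\tau(e)=\mu^{a_\gamma(\Lambda)}\,\partial_x\ell(e).
\]
The eigenvalue induced on the quotient of $\R^n$ by the tangent space of $\cH$ is $\mu$, so $a_\gamma(\Lambda)=1$.
\end{proof}

For the rest of this section, $s$ is a matched multiplier.

\begin{lemma}\label{lem:psi}
There are an open set $U\not\ni0$, analytic functions $\psi$ and $q$ on $U$, and a polynomial $h$ such that:
\begin{enumerate}
\item[(a)] $\psi$ and $q$ are products of $\ell$ with positive analytic functions, and $\dot\psi-s\psi=q^2$;
\item[(b)] $\cC\subset U\cap\{h<1\}$, and $\dot h<0$ on $U\cap\{h\ge1\}$;
\item[(c)] $Q_\eta=\{x\in U\mid|\psi|\le\eta,\ h\le3\}$ is compact for all small $\eta\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
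We first solve $\dot f=s-\Lambda$ on $\cH$. For an equilibrium $e$, let $\Pi$ be the time-one map on $\cH$ near $e$. For a periodic orbit, let $\Pi$ be the return map of an analytic section in $\cH$ through a point $e$ of the orbit. Let $k(x)$ be the integral of $s-\Lambda$ along the trajectory from $x$ to $\Pi(x)$. Then $k$ is analytic, and $k(e)=0$ because $s$ is matched. In a suitable norm, $\Pi$ contracts a complex neighbourhood of $e$. Hence $f=-\sum_{j\ge0}k\circ\Pi^j$ is analytic and satisfies $f\circ\Pi-f=k$. For an equilibrium it equals $-\int_0^\infty(s-\Lambda)\circ\varphi_t\,dt$. In both cases, the rule
\[
f(x)=f(\varphi_t(x))-\int_0^t(s-\Lambda)(\varphi_{t'}(x))\,dt'
\]
extends $f$ consistently to an analytic solution on the whole stable manifold.

Extend $f$ off $\cH$ by the nearest-point projection and put $\psi_0=e^f\ell$. Then $\dot\psi_0=(\dot f+\Lambda)\psi_0$ and the bracket equals $s$ on $\cH$. Thus $\dot\psi_0=s\psi_0+r\psi_0^2$ with $r$ analytic. For a constant $\kappa$, the function $\psi=\psi_0+\kappa\psi_0^2$ satisfies
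\begin{equation}\label{eq:psi}
\dot\psi-s\psi=\psi_0^2\,(r+\kappa s+2\kappa r\psi_0).
\end{equation}

The union of the critical elements is globally asymptotically stable within the manifold $\cH$. By the converse Lyapunov theorem of \cite{wilson}, there is a smooth function $h_0\ge0$ on $\cH$ with compact sublevel sets, which vanishes on that union and has $\dot h_0<0$ elsewhere. Scale it so that $h_0<1/2$ on $\cC$. By $C^1$ approximation on $\{h_0\le4\}$, choose a polynomial $h$ with $|h-h_0|<1/2$ on that set and $\dot h<0$ on $\{1/2\le h_0\le4\}$. Choose $\kappa$ with $r+\kappa s>0$ on $\{h_0\le4\}$.

Let $U'$ be an open set with $U'\cap\partial\cR=\{h_0<4\}$. If $U'$ is thin enough, then (a) holds on it by \eqref{eq:psi}, and so does (b). The set $\{x\in U'\mid\psi=0,\ h\le3\}$ is a closed subset of $\{h_0\le7/2\}$ and hence compact. Let $U$ be an open neighbourhood of it with compact closure in $U'$. Then $|\psi|$ has a positive lower bound on $\partial U\cap\{h\le3\}$, which gives (c).
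\end{proof}

Fix a smooth function $\beta$ that vanishes on $(-\infty,2]$ and is positive on $(2,\infty)$, and let $\alpha(t)=\int_{-\infty}^t\beta^2$. On $U$, the function $w=\psi-\alpha(h)$ satisfies
\begin{equation}\label{eq:w}
\dot w-sw=q^2+s\,\alpha(h)-\beta(h)^2\,\dot h\ge0,
\end{equation}
with equality exactly on the compact set $S=\{x\in U\mid\psi=0,\ h\le2\}$, which contains $\cC$.

\begin{lemma}\label{lem:smooth}
There are a smooth function $\bar u$ on $\R^n$ and numbers $\delta\in(0,1/4)$ and $R_0>1$ such that, with $D=\dot{\bar u}-s\bar u$:
\begin{enumerate}
\item[(a)] $\bar u\ge-\delta$, with equality for $\|x\|\ge R_0-1$, and $\bar u>0$ on $K\setminus\cC$;
\item[(b)] $\bar u=w$ near $S$, and $D>0$ outside $S\cup\{0\}$;
\item[(c)] $\bar u$ is analytic near the origin, $\partial_x\bar u(0)=0$, and $D$ has a nondegenerate minimum $D(0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
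Take $\eta>0$ as in Lemma~\ref{lem:psi}(c) with $2\eta\le\min\{1,\alpha(3)\}$. Let $G$ be smooth, convex, and nondecreasing, with $G(t)=t$ for $t\ge-\eta/4$ and $G(t)=-\delta$ for $t\le-\eta/2$, where $\delta=3\eta/8$. Define $u_0=G(w)$ on $Q_\eta$ and $u_0=-\delta$ elsewhere. Since $w\le-\eta$ on the faces $\psi=-\eta$ and $h=3$, the function $u_0$ is smooth outside the compact set $E=Q_\eta\cap\{\psi=\eta\}\subset\cR$. On $Q_\eta\setminus E$ we have
\[
\dot u_0-su_0=G'(w)(\dot w-sw)+s\,\big(wG'(w)-G(w)\big).
\]
Both terms are nonnegative, and the second is positive where $G'(w)=0$. Outside $Q_\eta$ the left-hand side is $\delta s$. Hence $\dot u_0-su_0>0$ outside $S\cup E\cup\{0\}$.

It remains to repair $u_0$ inside $\cR$. On $\cR$, let
\[
W(x)=\int_0^\infty(2s+\|\phi\|^2)(\varphi_t(x))\,dt.
\]
The integral converges uniformly on a complex neighbourhood of the origin, so $W$ is analytic there and, through the flow, on $\cR$. Its sublevel sets are compact. Indeed, if $W(x)\le C$, the trajectory of $x$ reaches a fixed closed ball in $\cR$ around the origin within a bounded time $T$, along a path of length at most $\sqrt{CT}$. The same then holds for limits of such points.

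Let $\zeta:\R^n\to[0,1]$ be smooth, zero near $E\cup\{0\}$, and equal to one outside a compact set $L\subset\cR$. Let $V$ be an open neighbourhood of $\cC$ on which $\zeta u_0=\psi$, and enlarge $L$ to contain $K\setminus V$. Take a smooth, nonincreasing $\theta$ that equals one up to $\max_LW$ and vanishes for large arguments. Then $Z=\theta(W)e^{-W}$ is smooth with compact support in $\cR$, is positive on $L$, and satisfies $\dot Z\ge2sZ$.

Put $\bar u=\zeta u_0+AZ$. Near the origin, $\bar u=Ae^{-W}$ and $D=A(s+\|\phi\|^2)e^{-W}$, which gives (c). For large $A$, both $\bar u$ and $D$ are positive on the rest of $L$. Outside $L$ we have $D\ge\dot u_0-su_0$, and on $(K\cap V)\setminus\cC$ we have $\bar u\ge\psi>0$. Finally, $\bar u=u_0$ near $S$ and outside a compact set.
\end{proof}

\begin{proposition}\label{prop:certificate}
Let $R\ge R_0$ and $g_0=R_0^2-\|x\|^2$. There are $c_1,C>0$ such that, for every small $\eps>0$, there exist $b\in[b^\star-C\eps,b^\star)$ and a polynomial $u$ with $|u|\le C$ on $X$ and
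\begin{subequations}\label{eq:cert}
\begin{align}
\dot u-su-2\eps\|x\|^2&\in\cT,\label{eq:cert-decay}\\
u-\eps-c_1(b-p)&\in\cM(b-p),\label{eq:cert-shape}\\
-u-\delta/2&\in\Sigma[x]+g\,\R[x],\label{eq:cert-sphere}\\
1+u\in\cT,\qquad g_0&\in\cT+u\,\Sigma[x].\label{eq:cert-ball}
\end{align}
\end{subequations}
The degrees of $u$ and of all memberships are $O(\log(1/\eps))$.
\end{proposition}
\begin{proof}
\emph{Approximation.} Choose $t_0>\max\{2,\max_X|h|\}$. Lemma~\ref{lem:approx} in one variable gives a tame sequence $\beta_N$ that converges rapidly to $\beta$ on $[-t_0,t_0]$ and is negligible on $[-t_0,3/2]$. The polynomial $\alpha_N(t)=\int_{-t_0}^t\beta_N^2$ is nonnegative for $t\ge-t_0$, and $h+t_0\in\cT$. Hence $\alpha_N(h)\in\cT_{O(N)}$ by Luk\'acs' theorem.

Let $\psi_N$ be tame with $\psi_N-\psi$ negligible near $S$. Then $w_N=\psi_N-\alpha_N(h)$ is tame and converges rapidly to $\bar u$ near $S$. By Lemma~\ref{lem:approx}, there is a tame sequence $u_N\to\bar u$ in $C^1(X)$ such that $u_N-w_N$ is negligible near $S$ and $u_N-\bar u$ is negligible near the origin, gradients included. After subtracting a negligible linear function, $\partial_xu_N(0)=0$.

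\emph{Decay.} We apply Proposition~\ref{prop:local} to $D_N=\dot u_N-su_N$, which converges uniformly to $D$ and vanishes at the origin together with its gradient. Condition (i) holds outside $S\cup\{0\}$, and (ii) holds at the origin by Lemma~\ref{lem:smooth}(c). Near $S$, up to a negligible error, $D_N$ equals
\[
q^2+s\,\alpha_N(h)-\beta_N(h)^2\,\dot h.
\]
The first term is an analytic square and the second lies in $\cT_{O(N)}$. The third is negligible near any point with $h<3/2$. Near any other point of $S$, it is the square of $\beta_N(h)\,(-\dot h)^{1/2}$, where the root is analytic and can be replaced by its Taylor polynomials. So (ii) holds on $S$, and
\begin{equation}\label{eq:DN}
D_N+e^{-cN}\|x\|^2\in\cT_{O(N)}.
\end{equation}

\emph{Shape.} We claim that there is a smooth $\omega>0$, analytic near $\cC$, such that $F=\bar u-\omega\,(b^\star-p)$ is positive on $X\setminus\cC$ and has nondegenerate minima on $\cC$. Near a contact point $\bar u=\psi$, and at that point $\partial_x\psi=-\omega_0\,\partial_xp$ for some $\omega_0>0$. By Assumption~\ref{ass:contact}, the Hessian of $\psi+\omega_0(p-b^\star)$ is positive definite on the tangent space of $\cH$. It becomes positive definite on $\R^n$ when $\kappa(p-b^\star)^2$ is added with large $\kappa$. So $\omega=\omega_0-\kappa(b^\star-p)$ works locally. Near any other point a positive constant works, a small one on $K$ and a large one outside $K$. A smooth partition of unity, which uses only the first choice near $\cC$, proves the claim.

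Let $\omega_N\to\omega$ uniformly on $X$ be tame, with negligible error near $\cC$. Put $F_N=u_N-\omega_N(b^\star-p)$ and $c_1=\frac12\min_X\omega$. Since $h<1$ on $\cC$, the difference $F_N-F$ is negligible near $\cC$. Proposition~\ref{prop:local} and Lemma~\ref{lem:positive} give
\begin{equation}\label{eq:FN}
F_N+e^{-cN}\in\cT_{O(N)},\qquad\omega_N-c_1\in\cT_{O(N)}.
\end{equation}

\emph{Conclusion.} Let $N$ be the least integer with $e^{-cN}\le\eps$, and set
\[
u=u_N-3\eps/c_0,\qquad b=b^\star-(2+3/c_0)\,\eps/c_1,
\]
where $s-c_0\|x\|^2\in\Sigma[x]$. Then \eqref{eq:cert-decay} follows from \eqref{eq:DN}. Moreover,
\[
u-\eps-c_1(b-p)=(F_N+\eps)+(\omega_N-c_1)(b^\star-p).
\]
As $K\subset\{g_0\ge0\}$, the quadratic form $R_0^2p/b-\|x\|^2$ is nonnegative. Therefore $g_0$, $g$, and all of $\cT$ lie in $\cM(b-p)$, and \eqref{eq:cert-shape} follows from \eqref{eq:FN}.

By Lemma~\ref{lem:smooth}(a), for a large fixed integer $\kappa$ the three functions
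\[
-\bar u-\delta/2+\kappa g^2,\qquad1+\bar u,\qquad g_0-\big(\|x\|/(R_0-\tfrac12)\big)^{2\kappa}\,\bar u
\]
are positive on $X$. For small $\eps$ they stay between positive constants when $\bar u$ is replaced by $u$. Lemma~\ref{lem:positive}(a) gives \eqref{eq:cert-sphere} and \eqref{eq:cert-ball}.
\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Rates of convergence}
All upper bounds are derived from Proposition~\ref{prop:certificate}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:stable}--\ref{ass:contact} hold. Let $s^\star$ be a matched multiplier and let $R\ge R_0$, the radius of Lemma~\ref{lem:smooth} for $s^\star$. For all large $d$:
\begin{enumerate}
\item[(a)] The nonconvex problem \eqref{eq:nonconvex} with variable level satisfies $b^\star-b_d\le Ce^{-cd}$.
\item[(b)] For each odd $m\ge1$, problem \eqref{eq:convex} satisfies $b^\star-b_d(ms^\star)\le Ce^{-cd}$. For $m=1$, this is attained with a condition number that is bounded independently of $d$.
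\item[(c)] For each admissible $s$, problem \eqref{eq:convex} satisfies $b^\star-b_d(s)\le Cd^{-2}\log^2d$.
\end{enumerate}
The constants and the threshold for $d$ may depend on $m$ in (b) and on $s$ in (c).
\end{theorem}
\begin{proof}
Let $u$ and $b$ be given by Proposition~\ref{prop:certificate} for $s^\star$ and $\eps$.

(a) The problem does not involve $R$, so we may take $R=4\sqrt n\,R_0$. Choose an integer $N=O(\log(1/\eps))$ with $\deg u\le2N$ and $e^{-N}\le\eps$. The coefficients of $u$ are $e^{O(N)}$, and each of its monomials is a product of two monomials of degree at most $N$. Hence $(A+A\|x\|^2)^N-u\in\Sigma[x]$ for a constant $A$. Write $t=\|x\|^2/R^2$, let $M$ be a large multiple of $N$, and put
\[
z=(4t)^M,\qquad\hat u=u-z.
\]
For all $t\ge0$ we have
\[
(A+AR^2t)^N-(4t)^M\le\tfrac12\,4^M(1-t^M)\le\tfrac12\,4^MM(1-t).
\]
A polynomial in $t$ that is nonnegative for $t\ge0$ is a sum of squares in $x$. With $\Gamma=4^MM/(2R^2)$, it follows that
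\begin{equation}\label{eq:archimedean}
\Gamma g-\hat u\in\Sigma[x].
\end{equation}
So $g\in\cM(\hat u)$ and $\cT\subset\cM(\hat u)$. Also $u=\hat u+z\in\cM(\hat u)$. By \eqref{eq:cert-decay} and \eqref{eq:cert-ball}, both $\dot u-2\eps\|x\|^2$ and $g_0$ belong to $\cM(\hat u)$.

On the cube $[-R_0,R_0]^n$ we have $z\le4^{-M}$ and $|\dot z|\le CM4^{-M}$. Lemma~\ref{lem:positive}(b) for this cube shows that $\eps-z$ and $\eps\|x\|^2-\dot z$ lie in $\cM(g_0)$. Together with \eqref{eq:cert-shape} and $g_0\in\cM(b-p)$, we obtain
\[
\dot{\hat u}-\eps\|x\|^2\in\cM(\hat u),\qquad\hat u\in\cM(b-p).
\]
Set $\iota=\varrho_0\Gamma R^2/\eps$ and $v=\iota-\varrho_0\hat u/\eps$. The last two memberships are the first two constraints of \eqref{eq:nonconvex}. The third follows from \eqref{eq:archimedean}, since $\Gamma\ge\eps$. All degrees are $O(\log(1/\eps))$ and $b^\star-b\le C\eps$, which proves (a).

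(b) For $m=1$, a large multiple of $u$ is feasible for \eqref{eq:convex}, and \eqref{eq:cert-shape} bounds its condition number. For the remaining claims we compose $u$ with an increasing univariate polynomial $\Phi$ satisfying $\Phi(-\delta/2)<0\le\Phi(\eps)$. For any $y_0$, the quotient $(\Phi(y)-\Phi(y_0))/(y-y_0)$ is nonnegative and hence a sum of squares. By \eqref{eq:cert-shape} and \eqref{eq:cert-sphere}, large multiples of $\Phi(u)$ then satisfy the last two constraints of \eqref{eq:convex}. For $\Phi(y)=y^m-\eps^m$, the first constraint follows from
\[
\tfrac{d}{dt}\Phi(u)-ms^\star\Phi(u)=mu^{m-1}(\dot u-s^\star u)+m\eps^ms^\star.
\]

(c) By admissibility and Lemma~\ref{lem:positive}(b), there are $0<a_-<1<a_+$ such that
\[
s_-=\frac{a_+s^\star-s}{a_+-a_-}\in\cT,\qquad s_+=\frac{s-a_-s^\star}{a_+-a_-}\in\cT.
\]
Note that $s_-+s_+=s^\star$ and $a_-s_-+a_+s_+=s$. For a large integer $m$, define
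\[
P(y)=T_m'(1+y)/m^2,\qquad k(y)=m^2\int_{-1}^yP^4.
\]
If $1+y=\cos\theta$, then $P(y)=\sin(m\theta)/(m\sin\theta)$. So $P^2\le\min\{1,1/(m^2|y|)\}$ on $[-1,0]$, which gives $0\le k\le2$ and $|yk'|\le1$ there. For $y\ge0$, the polynomial $P$ is increasing with $P(0)=1$, so $k$ is convex and $k\ge m^2y$. In both ranges, $yk'\ge k-3$.

Fix an odd $J\ge a_++1$, let $A=(1+(3J)^J)/a_-$, and put $\Phi=k^J-A$ and $\eps=A/m^2$. Then $\Phi$ is increasing with $\Phi(-\delta/2)<0\le\Phi(\eps)$. For $y\ge-1$,
\[
\Psi_\pm(y):=y\Phi'(y)-a_\pm\Phi(y)-1\ge k^{J-1}(k-3J)+a_-A-1\ge0.
\]
By Luk\'acs' theorem and \eqref{eq:cert-ball}, $\Psi_\pm(u)\in\cT$. Consequently,
\[
\tfrac{d}{dt}\Phi(u)-s\,\Phi(u)-s^\star=\Phi'(u)(\dot u-s^\star u)+s_-\Psi_-(u)+s_+\Psi_+(u)\in\cT,
\]
and a large multiple of $\Phi(u)$ is feasible for \eqref{eq:convex}. The degree is $O(m\log m)$ and the error is $O(m^{-2})$.
\end{proof}

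Suppose that all critical elements are equilibria. A polynomial system has finitely many hyperbolic equilibria, so one can impose $s(e)=\lambda$ in \eqref{eq:matched} at all those with a single unstable eigenvalue, without knowing which of them are critical. Bisection in \eqref{eq:convex} then reaches $b^\star-\eps$ with $O(\log(1/\eps))$ semidefinite programs whose matrices have order $O(\log^n(1/\eps))$. The result is within $\eps$ of, or better than, the global optimum of \eqref{eq:nonconvex} at every degree.

\subsection{Necessity of resonance}
We next show that the choice of the multiplier matters, beginning with arbitrary dimension.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:stable}--\ref{ass:contact}, let $s\ge0$ be a polynomial that is not resonant at some critical element $\gamma$. There are $c,C>0$ such that every solution $(u,b)$ of \eqref{eq:pointwise} with $\deg u\le d$ and condition number at most $M$ satisfies
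\[
b^\star-b\ge c\,(Md)^{-C}.
\]
\end{theorem}
\begin{proof}
Let $\eps=b^\star-b$, which we may assume to be small. Let $x(t)$ be the trajectory of a contact point $x_0$ attracted by $\gamma$, and put $x_j=x(j\tau)$. Trajectories in the stable manifold have an asymptotic phase \cite[Ch.~IX]{hartman}, that is, $\|x_j-e\|\le C\theta^j$ for some $e\in\gamma$ and $\theta<1$. By hypothesis, $\nu=\mu^{a_\gamma(s)-1}$ is neither one nor a product of eigenvalues of $\gamma$. Fix $k\ge2$ with $\theta^k\le\nu/2$.

Scale $u$ as in the definition of the condition number. By Markov's inequality, its derivatives up to order $k+1$ are bounded on $B$ by $H=CMd^{2k+2}$. We may assume that $H\sqrt\eps$ is small, as otherwise the claim holds. We use twice the following consequence of Taylor's formula: if $f\ge0$ has second derivatives $O(H)$ within distance $\sqrt\eps$ of $x$, then
\begin{equation}\label{eq:landau}
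\|\partial_xf(x)\|\le f(x)/\sqrt\eps+CH\sqrt\eps.
\end{equation}

The point $x_0$ is within $C\eps$ of $\{p\le b\}$, so $-CH\eps\le u(x_0)\le0$. Applying \eqref{eq:landau} to $-u$ in a chart of $\cH$ shows that the tangential gradient of $u$ at $x_0$ is $O(H\sqrt\eps)$. At distance $\sqrt\eps$ from $x_0$ along the inward normal, $u\ge b-p\ge c\sqrt\eps$. Hence
\[
\partial_xu(x_0)=\xi\,\partial_x\ell(x_0)+O(H\sqrt\eps)\qquad\text{with }\xi\ge c.
\]

Let $D=\dot u-su\ge0$. The function $u(x(t))\exp(-\int_0^ts)$ is nonpositive and has the derivative $D\exp(-\int_0^ts)$. Therefore $|u(x(t))|$ and $\int_0^tD$ are at most $CH\eps e^{Ct}$, and \eqref{eq:landau} gives $\int_0^t\|\partial_xD\|\le CH\sqrt\eps\,e^{Ct}$. The gradient $y(t)=\partial_xu(x(t))$ solves
\[
\dot y=sy-y\,\partial_x\phi+(u\,\partial_xs+\partial_xD).
\]
By Lemma~\ref{lem:distance}, $y_0(t)=\exp(\int_0^t(s-\Lambda))\,\partial_x\ell(x(t))$ solves the same equation without the last bracket. As $x_j\to e$ exponentially, $\nu^{-j}y_0(j\tau)$ has a limit $y_\infty\ne0$. Gr\"onwall's inequality yields
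\begin{equation}\label{eq:transport}
\partial_xu(x_j)=\xi\nu^j\big(y_\infty+o(1)\big)+O(H\sqrt\eps\,e^{Cj}),
\end{equation}
where the term $o(1)$ as $j\to\infty$ does not depend on $u$.

Composition with $\varphi_\tau$ acts linearly on Taylor polynomials at $e$ of degree less than $k$. The eigenvalues of this action are one and products of eigenvalues of $\gamma$. Its characteristic polynomial $\chi(z)=\sum_i\chi_iz^i$ therefore has $\chi(\nu)\ne0$. By the Cayley--Hamilton theorem, each component of $\sum_i\chi_i\,(\partial_xu)\circ\varphi_{i\tau}$ vanishes to order $k$ at $e$. Its derivatives of order $k$ are $O(H)$ near $e$, so
\[
\Big\|\sum_i\chi_i\,\partial_xu(x_{j+i})\Big\|\le CH\theta^{kj}
\]
for large $j$. Insert \eqref{eq:transport} and divide by $\nu^j$. There is $j_0$, independent of $u$, such that
\[
c\le H\big(2^{-j}+\sqrt\eps\,e^{Cj}\big)\qquad\text{for all }j\ge j_0.
\]
The least $j\ge j_0$ with $H2^{-j}\le c/2$ gives $\sqrt\eps\ge cH^{-C}$.
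\end{proof}

For a planar cycle, the condition number can be dropped and the resonances that matter can be identified exactly.

\begin{theorem}\label{thm:planar}
Let $n=2$ and let $\cR$ be the interior of a hyperbolic periodic orbit $\gamma$. For all $L,\Delta>0$ there is $c>0$ with the following property. If $|s|\le L$ and $\|\partial_xs\|\le L$ on $B$, and $a_\gamma(s)$ has distance at least $\Delta$ from the odd integers, then every solution $(u,b)$ of \eqref{eq:pointwise} with $\deg u\le d$ satisfies
\[
b^\star-b\ge c\,d^{-2}.
\]
\end{theorem}
\begin{proof}
Otherwise there is a sequence of such $(s,u,b,d)$ with $d^2\eps\to0$, where $\eps=b^\star-b$. We may assume that $a_\gamma(s)\to a$, and $a$ is not an odd integer. Put $r=\sqrt\eps/d$, so that $\eps/r\to0$ and $rd^2\to0$.

Parametrize the normal line of $\gamma$ at a contact point by the inward distance $y$, and let $f(y)$ be the restriction of $u$ to this line. Then $\deg f\le d$. For a small fixed $\eta$, we have $f<0$ on $[-\eta,0]$ and $f\ge0$ on $[C\eps,\eta]$. The return map of the line is $\Pi(y)=\mu y+O(y^2)$. Integrating $\dot u\ge su$ over one return gives
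\begin{equation}\label{eq:return}
f(\Pi(y))\ge\mu^{a_\gamma(s)+O(|y|)}f(y).
\end{equation}
Normalize $u$ so that $\max_{[-r,0]}|f|=1$. For $y<0$, Eq.~\eqref{eq:return} says that $|f|$ grows by a bounded factor per return, while $\Pi^{-1}$ contracts by a fixed factor. Hence there is a fixed integer $k\ge1$ with
\[
|f(y)|\le C(1+|y|/r)^k\qquad\text{on }[-\eta,0].
\]

Divide with remainder,
\[
f(rz)=f_0(z)+(z+1)\cdots(z+k)\,f_1(rz),\qquad\deg f_0<k.
\]
The polynomial $f_0$ interpolates $f(rz)$ at $z=-1,\dots,-k$, so its coefficients are bounded. It follows that $|f_1|\le C$ on $[-\eta,-(k+1)r]$. Since $T_d(1+C/d^2)$ is bounded, Chebyshev's inequality extends this bound to $[-\eta,d^{-2}]$, and Markov's inequality gives $|f_1'|\le Cd^2$ there. As $rd^2\to0$, we have $f_1(rz)-f_1(0)\to0$ uniformly for bounded $z$.

Along a subsequence, $f(rz)$ thus converges locally uniformly to a polynomial $P(z)$, which is nonzero by the normalization. For all real $z$, it satisfies
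\[
zP(z)\ge0,\qquad P(\mu z)-\mu^aP(z)\ge0.
\]
By the first inequality, the lowest term $c_mz^m$ of $P$ has odd degree. The left-hand side of the second is $c_m(\mu^m-\mu^a)z^m+O(z^{m+1})$, which changes sign at zero unless $a=m$. This is a contradiction.
\end{proof}

Theorem~\ref{thm:planar} does not assume that the multiplier is fixed. Any algorithm for \eqref{eq:nonconvex} that has error $o(d^{-2})$ while keeping $s_2$ bounded in $C^1(B)$ must drive the index of $s_2$ to the odd integers. Together with Theorem~\ref{thm:upper}, we arrive at a complete classification.

\begin{corollary}\label{cor:dichotomy}
Let $n=2$, let $\cR$ be the interior of a hyperbolic periodic orbit $\gamma$, and let Assumptions~\ref{ass:stable} and~\ref{ass:contact} hold. For all sufficiently large $R$, each admissible $s$, and all large $d$,
\begin{alignat*}{2}
b^\star-b_d(s)&\le Ce^{-cd}&\qquad&\text{if $a_\gamma(s)$ is an odd integer,}\\
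cd^{-2}\le b^\star-b_d(s)&\le Cd^{-2}\log^2d&&\text{otherwise.}
\end{alignat*}
Moreover, the number of connected components of $\{\lambda>0\mid b_d(\lambda\|x\|^2)>b^\star-d^{-3}\}$ tends to infinity with $d$.
\end{corollary}
\begin{proof}
Assumption~\ref{ass:hyperbolic} holds with $\gamma$ as the only critical element. In Lemma~\ref{lem:smooth}, $\bar u=-\delta$ outside the union of $\cR$ and an arbitrarily thin neighbourhood of $\gamma$, so one radius $R_0$ serves all matched multipliers. If $a_\gamma(s)=m$ is odd, then $s/m$ is matched. The bounds now follow from Theorems~\ref{thm:upper} and~\ref{thm:planar}. Let $\lambda^\star=1/a_\gamma(\|x\|^2)$. For each $k$ and all large $d$, the set in question contains $\lambda^\star,3\lambda^\star,\dots,(2k-1)\lambda^\star$ but none of the even multiples in between.
\end{proof}

The hypothesis of a planar cycle is essential to our proof of Theorem~\ref{thm:planar}. At a linear saddle with unstable coordinate $y$ and stable coordinate $z$, the function $yz^2$ is a further eigenfunction that changes sign across the stable manifold, so additional resonances arise. We claim no lower bound for saddles beyond Theorem~\ref{thm:lower}.

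\section{Examples}\label{sec:examples}
Consider first the damped Duffing oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1+x_1^3-\kappa x_2,\qquad\kappa>0.
\]
The open quadrants $\{x_1>1,\,x_2>0\}$ and $\{x_1<-1,\,x_2<0\}$ are invariant. A trajectory that avoids both is bounded and, by the decay of the energy, tends to an equilibrium. Hence $\partial\cR$ lies in the stable manifolds of the saddles $(\pm1,0)$. The inner unstable branch of each saddle is trapped in the potential well and tends to the origin, whereas the outer one lies in a quadrant. So Assumption~\ref{ass:hyperbolic} holds for every $p$, and Assumption~\ref{ass:contact} holds for almost every $p$. For these shapes and large $R$, Theorem~\ref{thm:upper} shows that problem \eqref{eq:convex} converges exponentially with the explicit multiplier
\[
s^\star=\tfrac12\big(\sqrt{\kappa^2+8}-\kappa\big)\|x\|^2.
\]

Our second example is the time-reversed Van der Pol oscillator
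\[
\dot x_1=-x_2,\qquad\dot x_2=x_1+(x_1^2-1)x_2,
\]
whose region of attraction is the interior of a hyperbolic cycle. Let $\chi=\tau^{-1}\log\mu$ be its Floquet exponent. By Liouville's formula, $x_1^2$ has the mean $1+\chi$ on the cycle. So does $x_2^2$, because $x_1^2-x_2^2$ is the time derivative of $x_1x_2+x_1^4/4-x_1^2/2$. For almost every $p$ and large $R$, Corollary~\ref{cor:dichotomy} shows that the multiplier $\lambda\|x\|^2$ gives exponential convergence exactly if $\lambda$ is an odd multiple of
\[
\lambda^\star=\frac{\chi}{2(1+\chi)}.
\]
For every other $\lambda>0$, accuracy $\eps$ requires a degree of at least $c\eps^{-1/2}$, whereas the nonconvex problem needs $O(\log(1/\eps))$.

\section{Conclusions}
Under Assumptions~\ref{ass:stable}--\ref{ass:contact}, nonconvex sum-of-squares estimates of the region of attraction converge exponentially in the degree, and one linear condition on the multiplier per critical element suffices for this rate. For planar cycles, almost every fixed multiplier is exponentially worse, and the set of good multipliers splits into an unbounded number of pieces. This gives both a reason to solve the nonconvex problem and a natural initial guess for local methods.

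Our results are asymptotic in the degree, and their constants depend on the system. They concern optimal values, so they do not show that the sequential algorithm of \cite{cunis} finds a matched multiplier from an arbitrary start. That question remains open, as do the exact rate of a nonresonant multiplier at a saddle and the case of contact points with several unstable directions.

\end{document}
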